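# The Exact Label Complexity of Selective Sampling with Bandit and Partial Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how little feedback an online forecaster can request on stochastic data if it must keep its worst-case regret guarantee on all data. We determine the answer, including the leading constant, for finite games with an arbitrary loss and an arbitrary feedback model. These include prediction with experts, multi-armed and contextual bandits, and partial monitoring. Any worst-case regret bound $n^{\alpha+o(1)}$ with $0<\alpha<1$ can be kept, up to a factor $1+o(1)$, by one forecaster that requests $(1-\alpha+o(1))\ln(n)/\gamma(P)$ labels under every distribution $P$ with a unique best expert. No forecaster with such a guarantee can request fewer, even if it knows $P$. The constant $\gamma(P)$ is the optimal growth rate in a gambling problem with one account per expert. For two-armed Bernoulli bandits it equals the constant of best-arm identification, so robustness to adversaries costs no labels to first order. With three or more arms the cost is strictly positive. We also give a simple bandit forecaster with regret of the minimax order and a logarithmic label bound at every horizon.

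## 1 Introduction

In many sequential decision problems, acting is cheap and finding out how well one acted is expensive. A forecaster may then use *selective sampling*, and request feedback only in some rounds. In the worst case, this saves little. With $m$ requests in $n$ rounds, the optimal regret is of order $n\sqrt{\ln(N)/m}$ for $N$ experts (Cesa-Bianchi et al., 2005) and $n\sqrt{K/m}$ for a $K$-armed bandit (Audibert and Bubeck, 2010).

Castro, Hellström and van Erven (2023) proposed to treat the worst-case regret as a constraint, and to request as few labels as that constraint permits. For binary prediction, their forecaster has the usual regret bound of exponential weights. It uses about $\sqrt n/\Delta^2$ labels when one expert is better than the rest by $\Delta$ in expectation. They left open whether the approach extends to other losses and to bandit feedback. Their principle also raises a more basic question: how many labels does the constraint actually force?

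We answer this question for all of these settings at once. The answer rests on an equivalence between selective sampling and gambling. A forecaster that is ahead of an expert can afford to go without feedback for a while, so its lead acts as capital. Each label settles a bet, whose stake is the time spent without feedback. We show that every betting strategy gives a forecaster with a worst-case guarantee, and that every such forecaster gives a betting strategy. To cover the horizon, the capital must grow from the regret allowance $R_n$ to $n$. The optimal number of labels is therefore $\ln(n/R_n)$ divided by the optimal growth rate (Theorem 2).

We then compare this rate with the classical constant of sequential testing (Theorem 3). For bandits with gaps $\Delta_j$, it follows that $(1+o(1))\sum_j\Delta_j^{-2}\ln n$ observed losses suffice, with no change in the leading constant of the minimax regret.

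Several lines of work are related. For purely stochastic bandits with a unique best arm, Merlis et al. (2021) show that logarithmically many queries suffice. Sekhari et al. (2023) allow adversarial contexts and bandit feedback, but assume that the labels follow a known model class. Neither setting includes adversarial outcomes. Best-of-both-worlds bandit algorithms do handle such outcomes, but observe a loss in every round (Bubeck and Slivkins, 2012; Auer and Chiang, 2016; Zimmert and Seldin, 2021). Closest to our setting, Tsuchiya and Ito (2024) charge a fixed price per observation. They obtain logarithmic cost on stochastic data, with a worst-case guarantee of order $n^{2/3}$.

We borrow several ideas. Betting for logarithmic growth is due to Kelly (1956). For a single account, its duality with minimum relative entropy is well known (Honda and Takemura, 2010; Grünwald et al., 2024). Links between wealth and regret are familiar from coin betting (Orabona and Pál, 2016). Following a candidate while monitoring it, with an adversarial algorithm in reserve, goes back to Bubeck and Slivkins (2012). To our knowledge, the problem with several accounts and its equivalence with label complexity are new.

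## 2 Setting

A *game* consists of finite sets $\mathcal A$ of actions and $\mathcal Y$ of outcomes, a loss $\ell:\mathcal A\times\mathcal Y\to[0,1]$, a feedback map $\Phi$ on $\mathcal A\times\mathcal Y$, and a set $\mathcal F\subseteq\mathcal A^N$ of advice vectors, where $N\ge2$. Under $f\in\mathcal F$, expert $j$ advises $f(j)$. Each round $t\in[n]$ proceeds as follows.

- The environment chooses $f_t\in\mathcal F$ and $y_t\in\mathcal Y$, and reveals $f_t$. It may randomize and react to the forecaster's earlier decisions.
- The forecaster chooses an action $a_t$ and a query indicator $Z_t\in\{0,1\}$, possibly at random.
- The forecaster incurs the loss $\ell(a_t,y_t)$. If $Z_t=1$, it observes the *label* $\Phi(a_t,y_t)$. Otherwise it observes nothing.

Write $\ell_{j,t}=\ell(f_t(j),y_t)$. The label complexity is $S_n=\sum_{t=1}^nZ_t$, and the worst-case regret is
$$\bar R_n=\sup_{\text{environments}}\ \max_{j\in[N]}\ \mathbb E\sum_{t=1}^n\big(\ell(a_t,y_t)-\ell_{j,t}\big).$$
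This is the usual pseudo-regret. It bounds the expected regret to the best expert on every fixed sequence.

Binary prediction has $\mathcal A=\mathcal Y=\{0,1\}$, the zero-one loss, and $\Phi(a,y)=y$. The $K$-armed bandit has $\mathcal A=[K]$, $\mathcal Y=\{0,1\}^K$ or a finer grid, $\ell(a,y)=\Phi(a,y)=y_a$, and the single advice vector $(1,\ldots,K)$. Allowing all advice vectors gives contextual bandits. All of these satisfy the following standing condition.

**Assumption 1.** Each action $a$ that an expert can advise is the unique minimizer of the expected loss under some distribution $Q^a$ of the outcome.

Actions that no expert advises, such as purely informative ones, are unrestricted.

An *instance* is a distribution $P$ from which the pairs $(f_t,y_t)$ are drawn independently. It has a *unique best expert* $i^*$ if $\Delta_j=\mathbb E_P[\ell_{j,t}-\ell_{i^*,t}]>0$ for all $j\ne i^*$. We write $H=\sum_{j\ne i^*}\Delta_j^{-2}$, and use $\mathrm{kl}$ for the binary relative entropy.

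## 3 A simple forecaster for multi-armed bandits

We begin with an explicit forecaster, which shows that logarithmic label complexity is possible under bandit feedback. In this section, losses may take any values in $[0,1]$.

The forecaster is Tsallis-INF (Zimmert and Seldin, 2021) with a rule for skipping observations. It draws $a_t$ from
$$p_t=\arg\min_p\Big\{\sum_{u<t}\langle p,\hat\ell_u\rangle-6\sqrt t\sum_{j=1}^K\sqrt{p_j}\Big\},$$
where the minimum is over probability vectors. It then queries with probability $q_t$ and updates its estimates, where
$$q_t=\min\Big\{1,\ 2(1-p_{a_t,t})+\frac2t\Big\},\qquad \hat\ell_{j,t}=\frac{\ell_{j,t}\mathbf 1\{a_t=j\}Z_t}{p_{j,t}\,q_t}.$$

**Theorem 1.** *For every $n$, this forecaster has $\bar R_n\le16\sqrt{Kn}$. Suppose that in every round, conditionally on the past, $\ell_{j,t}-\ell_{i^*,t}$ has mean at least $\Delta_j\ge\Delta>0$ for all $j\ne i^*$. Then the expected regret to $i^*$ is at most $64(1+\ln n)\sum_{j\ne i^*}\Delta_j^{-1}$, and*
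$$\mathbb E[S_n]\le\Big(2+\frac{256}{\Delta}\sum_{j\ne i^*}\frac1{\Delta_j}\Big)(1+\ln n).$$

The proof is in Appendix A. With two arms of weights $p$ and $1-p$, the overall query probability is at most $4p(1-p)+2/t$. This is the disagreement rule of Castro et al. (2023), with their additive term of order $n^{-1/2}$ replaced by one of order $1/t$.

Theorem 1 loses constant factors in both regret and labels, and it treats only one game. The next two sections remove these limitations.

## 4 Selective sampling as gambling

For intuition, consider binary prediction with two experts who always disagree. Let $X_t=1$ if the first is right, and $X_t=-1$ otherwise. The forecaster follows the first expert and keeps a capital $W$, initially $r$. It queries with probability $1/(\lambda W)$, and then multiplies $W$ by $1+\lambda X_t$.

Whatever the outcome, the expected change in $W$ is $X_t$. Since $W\ge0$, the expected regret to the second expert is at most $r$. If $W$ becomes too small, the forecaster hands over to a worst-case algorithm. If $W$ reaches $n$, it never needs another label. When the first expert is right with probability $p>1/2$, Kelly's choice $\lambda=2p-1$ increases $\ln W$ by $\mathrm{kl}(p,1/2)$ per label on average.

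In general there is one account per expert, and all accounts bear the same stake, because time passes equally for all of them.

Fix an instance $P$ with a unique best expert. Let $\mu$ be the distribution of the advice and $\mathcal F_P$ its support. An *outcome map* is a function $\mathbf y:\mathcal F_P\to\mathcal Y$. We write $\mathbf y\sim P$ when the values $\mathbf y(f)\sim P(\cdot\mid f)$ are drawn independently. A *rule* $\pi$ assigns to each $f$ a distribution $\pi(f)$ over actions. Extending $\ell$ linearly, the lead of $\pi$ over expert $j$ per round is
$$X_j(\pi,\mathbf y)=\sum_f\mu(f)\big[\ell(f(j),\mathbf y(f))-\ell(\pi(f),\mathbf y(f))\big].$$
An *experiment* is a pair $e=(f,a)\in\mathcal F_P\times\mathcal A$. Its result is $\Phi_e(\mathbf y)=\Phi(a,\mathbf y(f))$.

**Definition 1.** A *gamble* at wealth $W\in[0,\infty)^N$ consists of a stake $s\ge0$, a rule $\pi$, a random ticket $\xi$, and payoffs $W'(\xi,\sigma)\in[0,\infty)^N$. The ticket takes finitely many values, each of which names an experiment $e(\xi)$. We require
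$$\mathbb E_\xi\, W'_j\big(\xi,\Phi_{e(\xi)}(\mathbf y)\big)\le W_j+sX_j(\pi,\mathbf y)\qquad\text{for all }j\text{ and all }\mathbf y.\tag{1}$$
To play the gamble, draw $\xi$ and $\mathbf y\sim P$ independently, observe $\sigma=\Phi_{e(\xi)}(\mathbf y)$, and move to $W'(\xi,\sigma)$.

A *strategy* starts from $W_0=(1,\ldots,1)$ and chooses each gamble on the basis of earlier tickets and results. It *follows* expert $j$ if all of its rules play $f(j)$. After $k$ gambles, let $W_k$ be its wealth, let $T_k=s_1+\cdots+s_k$ be its total stake, and set
$$U_k=\max\{1+T_k,\ W_{1,k},\ldots,W_{N,k}\}.$$

**Definition 2.** Let $A_k=\sup\mathbb E\ln U_k$, where the supremum is over all strategies. The *growth rate* of $P$ is
$$\gamma(P)=\inf_{k\ge1}A_k/k.$$

A strategy can be repeated at a larger scale only if all accounts that are at risk have grown. Let $G_k$ be the larger of the following two quantities:

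- the supremum of $\mathbb E\ln\min_jW_{j,k}$ over all strategies;
- the supremum of $\mathbb E\ln\min_{j\ne i^*}W_{j,k}$ over strategies that follow $i^*$.

**Lemma 1.** *The growth rate $\gamma=\gamma(P)$ is finite and has the following properties.*

*(a) Uniformly over all strategies, $\mathbb E(\ln U_m-\gamma m)^+=o(m)$.*

*(b) $\gamma=\sup_kG_k/k=\lim_kG_k/k$.*

The proof is in Appendix B. Part (a) says that faster growth is unlikely, and part (b) says that the rate is approached by repeating a fixed finite strategy. In particular, $G_k/k\le\gamma\le A_k/k$ for every $k$, and both bounds converge to $\gamma$.

## 5 Label complexity

We can now state the main result, with the convention $1/0=\infty$.

**Theorem 2.** *Fix a game and a sequence $R_n=n^{\alpha+o(1)}$ with $0<\alpha<1$.*

*(a) Suppose that some forecasters, one for each horizon, satisfy $\bar R_n\le R_n$. Then there are forecasters with $\bar R_n\le(1+o(1))R_n$ such that, simultaneously for every instance $P$ with a unique best expert,*
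$$\limsup_{n\to\infty}\frac{\mathbb E_P[S_n]}{\ln n}\le\frac{1-\alpha}{\gamma(P)}.$$

*(b) For all forecasters with $\bar R_n=O(R_n)$ and every such instance,*
$$\liminf_{n\to\infty}\frac{\mathbb E_P[S_n]}{\ln n}\ge\frac{1-\alpha}{\gamma(P)}.$$

*Proof sketch.* For (a), the forecaster spends $o(\ln n)$ labels to select a good finite strategy. It repeats this strategy, starting with capital slightly below $R_n$. A stake is implemented by waiting a random time whose mean is proportional to it. Condition (1) then bounds the added regret by the initial capital, in any environment. After repeated failures, the forecaster hands over to the given one.

For (b), take any forecaster. At each query, define account $j$ as the largest expected regret to expert $j$ that an environment can still inflict. These accounts are nonnegative and start at $O(R_n)$. By dynamic programming they satisfy (1), with the expected time until the next query as the stake. The stakes must add up to about $n$, so Lemma 1(a) bounds the number of queries from below.

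The full proofs are in Appendices C and D. ∎

The given forecaster in (a) is used as a black box, so it may be exactly minimax optimal. For experts and bandits this corresponds to $\alpha=1/2$. Larger values of $\alpha$ give the rest of the tradeoff between regret and labels.

## 6 Evaluating the growth rate

We compare $\gamma$ with the rate at which one can gather evidence that $i^*$ is best. Let $\pi^*$ be the rule that plays $f(i^*)$. For a distribution $Q$ over outcome maps, let $Q_e$ be the law of $\Phi_e(\mathbf y)$, and let $\Delta_j(Q)=\mathbb E_QX_j(\pi^*,\mathbf y)$. For a distribution $w$ over experiments, define
$$\kappa_j(w)=\min_{Q:\,\Delta_j(Q)\le0}\sum_ew(e)\,\mathrm{KL}(P_e\|Q_e),\qquad \kappa_j=\sup_w\kappa_j(w),\qquad\kappa^*=\sup_w\min_{j\ne i^*}\kappa_j(w).$$
The constant $\kappa^*$ goes back to Chernoff (1959). For Bernoulli bandits, the optimal expected number of samples for identifying the best arm with error probability $\delta\to0$ is $(1+o(1))\ln(1/\delta)/\kappa^*$ (Garivier and Kaufmann, 2016).

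Call $i^*$ *Bayes optimal* if no rule has smaller expected loss under $P$. In multi-armed bandits this is automatic.

**Theorem 3.** *Let $P$ have a unique best expert.*

*(a) $1/\gamma\le\sum_{j\ne i^*}1/\kappa_j$. If the action and its label determine the loss of that action, then $1/\gamma\le2H$.*

*(b) If $i^*$ is Bayes optimal, then $\gamma\le\kappa^*$, with equality when $N=2$.*

*(c) For a Bernoulli bandit with mean losses in $(0,1)$, the smallest being $\theta_1$,*
$$\theta_1(1-\theta_1)H\le1/\kappa^*\le1/\gamma\le2H.$$
*The middle inequality is strict if and only if $K\ge3$.*

*(d) There are full-information games with $N$ experts, and instances with a Bayes optimal expert, for which $\kappa^*\ge1/32$ and $\gamma=O(1/\ln N)$.*

The proof is in Appendix E. We record two consequences.

**Binary prediction.** Suppose that two experts disagree with positive probability, and that the outcome equals the first expert's advice with probability $p>1/2$, independently of the advice. Then $\kappa^*=\mathrm{kl}(p,1/2)$. For the upper bound, let $Q$ toss a fair coin whenever the experts disagree. For the lower bound, let $w$ sample the advice conditionally on disagreement, and use convexity. The optimal label complexity at asymptotically minimax regret is thus
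$$(1+o(1))\,\frac{\ln n}{2\,\mathrm{kl}(p,1/2)}.$$

**Bernoulli bandits.** At asymptotically minimax regret, the optimal label complexity is at most $(1+o(1))H\ln n$. With two arms, it equals to first order the cost of identifying the best arm with error probability $n^{-1/2}$. With more arms it is strictly larger.

The lower bound $(1-\alpha)\ln(n)/\kappa^*$ holds here even if regret $O(R_n)$ is required only on stochastic instances. Indeed, let $\mathcal E$ be the event that $i^*$ is played at least $n/2$ times. Then $P(\mathcal E)\to1$, while $Q(\mathcal E)=O(R_n/n)$ for any instance $Q$ under which $i^*$ is suboptimal. If $S_{a,n}$ counts the queries of arm $a$, the chain rule and data processing give
$$\sum_a\mathbb E_P[S_{a,n}]\,\mathrm{KL}(P_a\|Q_a)\ge(1-\alpha-o(1))\ln n.$$
The bound follows by passing to a subsequence on which each $\mathbb E_P[S_{a,n}]/\ln n$ converges and taking the infimum over $Q$.

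## 7 Discussion and outlook

On a stochastic instance, the labels forced by a worst-case guarantee are determined by one growth rate. Theorem 3 shows that this rate is a different quantity from the constant of sequential testing. A test may accumulate evidence against each rival at its own pace. A robust forecaster must keep all accounts solvent under a common stake, and pays when they drift apart.

Several questions remain. Theorem 2 is asymptotic for a fixed game and instance, and its forecaster searches over strategies without regard to computation. We have no closed form for $\gamma$ with three arms. The exact lower bound uses environments that react to past queries, and the constant may be smaller if only fixed sequences must be handled. Finally, our regret has the maximum over experts outside the expectation. Against reactive environments, moving it inside is known to change what is achievable (Auer and Chiang, 2016), and our upper bounds do not cover that criterion.

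## A Proof of Theorem 1

We use the self-bounding argument of Zimmert and Seldin (2021), with a stability bound that allows for skipped observations.

Fix any arm $i$ and write $B_t=\sum_{j\ne i}\sqrt{p_{j,t}}$. Let $\beta_t=3\sqrt t$ and $\psi(p)=2-2\sum_j\sqrt{p_j}$. The Bregman divergence of $\psi$ is $D(p',p)=\sum_j(\sqrt{p'_j}-\sqrt{p_j})^2/\sqrt{p_j}$. Put $F_t(L)=\min_p\{\langle p,L\rangle+\beta_t\psi(p)\}$ and $\hat L_t=\sum_{u\le t}\hat\ell_u$. Since $p_t$ is an interior minimizer,
$$\langle p_t,\hat\ell_t\rangle=F_t(\hat L_t)-F_t(\hat L_{t-1})+\zeta_t,\qquad \zeta_t=\max_{p'}\{\langle p_t-p',\hat\ell_t\rangle-\beta_tD(p',p_t)\}.$$
Moreover, $F_t(\hat L_{t-1})\ge F_{t-1}(\hat L_{t-1})+(\beta_t-\beta_{t-1})\psi(p_t)$, $F_0(0)=0$ and $F_n(\hat L_n)\le\hat L_{i,n}$. As $-\psi(p_t)\le2B_t$ and $\beta_t-\beta_{t-1}\le3/\sqrt t$, summing gives
$$\sum_t\langle p_t,\hat\ell_t\rangle-\hat L_{i,n}\le\sum_t\Big(\zeta_t+\frac{6B_t}{\sqrt t}\Big).$$

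Subtracting a constant from all coordinates of $\hat\ell_t$ does not change $\zeta_t$. Let $z$ be the shifted vector, and drop the index $t$ from $p$. Maximizing a quadratic in each $\sqrt{p'_j}$ gives
$$\zeta_t\le\sum_j\frac{p_j^{3/2}z_j^2}{\beta_t+z_j\sqrt{p_j}},$$
provided that the denominators are positive.

An arm $j$ with $p_j\le1/2$ is queried whenever it is played. With no shift, it contributes at most $\sqrt{p_j}/\beta_t$ to the conditional mean of $\zeta_t$.

Now suppose that $p_k=1-u>1/2$. Arm $k$ is played and queried with probability $x\ge\min\{1/2,u+1/t\}\ge u$. When this happens, shift by $\hat\ell_{k,t}$. Then $z_k=0$, and for $j\ne k$ we have $|z_j|\le1/x$ and
$$|z_j|\sqrt{p_j}\le\sqrt u/x\le\max\{\sqrt2,\sqrt t/2\}\le\beta_t/2.$$
The contribution of this case is at most $2\sum_{j\ne k}p_j^{3/2}/(\beta_tx)\le2\sum_{j\ne k}\sqrt{p_j}/\beta_t$.

If $p_i\le1/2$, then $\sqrt{p_i}\le B_t$. Hence the conditional mean of $\zeta_t$ is at most $(3/\beta_t)\sum_{j:p_j\le1/2}\sqrt{p_j}\le2B_t/\sqrt t$. The estimates are unbiased, so the expected regret $\rho$ to arm $i$ satisfies
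$$\rho\le8\sum_t\mathbb E[B_t]/\sqrt t\le16\sqrt{Kn}.$$

Under the gap condition, take $i=i^*$. Then $\rho\ge\sum_t\sum_{j\ne i^*}\Delta_j\mathbb E[p_{j,t}]$. The inequality $8\sqrt{p/t}\le\Delta_jp/2+32/(\Delta_jt)$ gives $\rho\le\rho/2+32(1+\ln n)\sum_{j\ne i^*}\Delta_j^{-1}$, which is the claimed regret bound.

Finally, the query probability in round $t$ is at most $2\sum_jp_j(1-p_j)+2/t\le4(1-p_{i^*})+2/t$. Therefore $\mathbb E[S_n]\le4\rho/\Delta+2(1+\ln n)$. ∎

## B Proof of Lemma 1

Constants in this appendix depend only on the game and $P$. Condition (1) is preserved when stakes and wealths are multiplied by a common positive factor, and when the starting wealth is increased.

**Step 1: bounds on stakes.** Let $d_j(\pi)$ be the probability that $\pi(f)$ draws an action other than $f(j)$, for $f\sim\mu$. Average (1) over $\mathbf y(f)\sim Q^{f(j)}$. Since payoffs are nonnegative, Assumption 1 gives
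$$s\,d_j(\pi)\le C_0W_j.\tag{2}$$
For $j\ne i^*$, we have $d_j(\pi)+d_{i^*}(\pi)\ge\mu(f(j)\ne f(i^*))>0$. Thus, for some $C\ge1$, every gamble has $s\le C\max_jW_j$, and gambles that follow $i^*$ have $s\le C\min_{j\ne i^*}W_j$.

Averaging (1) over $\mathbf y\sim P$ gives
$$\mathbb E W'_j\le W_j+s.\tag{3}$$
It follows that for each $k$, the means $\mathbb EU_k$ are bounded uniformly over strategies. Since $U_k\ge1$, so are the means $\mathbb E\ln^2U_k$. In particular, $\gamma<\infty$.

**Step 2: blocks.** After $l$ gambles, divide all subsequent stakes and wealths by $U_l$. This *rescaled continuation* starts from wealth at most $1$, and so it is a strategy. Denoting its quantities by primes, we have $U_{l+k}\le U_lU'_k$.

Therefore $\ln U_m$ is at most a sum of $\lceil m/k\rceil$ terms, whose conditional means are at most $A_k$ and whose conditional variances are bounded. For fixed $k$, this gives
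$$\mathbb E\big(\ln U_m-\lceil m/k\rceil A_k\big)^+=O(\sqrt m).$$
Choosing $k$ with $A_k/k$ close to $\gamma$ proves (a). The same argument applies within the class of strategies that follow a fixed expert, with $A_k$ replaced by the supremum over that class.

Each of the two suprema defining $G_k$ is nonnegative, since one can stake zero. Each is superadditive in $k$, since one can lower the relevant accounts to their minimum and restart. (A strategy that follows $i^*$ can keep that expert's account at zero.) By Fekete's lemma, $G_k/k$ converges to $g=\sup_kG_k/k$. Since $G_k\le A_k$ and $A_k$ is subadditive, $g\le\gamma$. It remains to prove that $g\ge\gamma$.

**Step 3: saving.** Given a strategy with $k$ steps, multiply its $l$th stake and its $l$th wealth increment by $(k+1-l)/(k+1)$. This preserves (1), and the new wealth is
$$\tilde W_l=\frac1{k+1}\Big(\sum_{u<l}W_u+(k+1-l)W_l\Big)\ge0.$$
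We thus obtain a strategy with the same rules whose final wealth is the average of $W_0,\ldots,W_k$.

**Step 4: strategies that follow an expert.** Suppose that a strategy follows $i^*$. By Step 1, $\sum_{l\le k}W_{j,l}\ge\max\{1,T_k/C\}$ for $j\ne i^*$. Step 3 then gives
$$\mathbb E\ln(1+T_k)\le G_k+\ln(2C(k+1)).$$
Each stake is chosen before its gamble is played. By (3), the mean of $W_{j,l}/(1+T_l)$ therefore grows by at most $1$ per step. Jensen's inequality yields
$$\mathbb E\ln U_k\le\mathbb E\ln(1+T_k)+\ln(1+N(k+1))\le gk+O(\ln(k+1)).$$

If a strategy follows $j\ne i^*$, then $W_{i^*,l}+\Delta_jT_l$ is a supermartingale. Hence $\mathbb ET_k\le1/\Delta_j$, and $\mathbb EU_k=O(1)$ by (3).

In both cases, Step 2 shows that
$$\mathbb E(\ln U_m-gm)^+=o(m)\quad\text{uniformly over strategies that follow an expert.}\tag{4}$$

**Step 5: general strategies.** Suppose that $\gamma>g$. Fix an integer $b\ge1$, put $k=bl$, and let $l\to\infty$. Choose a strategy with $\mathbb E\ln U_{k+l}\ge\gamma(k+l)-1$, and consider its rescaled continuation after step $k$.

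By (a), the positive parts of $\ln U_k-\gamma k$ and $\ln U'_l-\gamma l$ have mean $o(l)$. The sum of these two variables has mean at least $-1$. Consequently,
$$\mathbb E|\ln U_k-\gamma k|+\mathbb E|\ln U'_l-\gamma l|=o(l).\tag{5}$$

Let $\mathcal E_j$ be the event that $W'_{j,u}<1$ for all $0\le u\le l$. We claim that $\mathbb P(\mathcal E_j)\to0$.

As long as $W'_j<1$, replacing the rule by that of expert $j$ changes each right-hand side of (1) by at most $s\,d_j(\pi)\le C_0$, by (2). To pay for this, add $C_0(l-u)$ to every account at step $u$. Once $W'_j\ge1$, stake zero and freeze the wealth. After division by $1+C_0l$, this is a strategy that follows $j$. If $U''_l$ is its final value, then $U'_l\le(1+C_0l)U''_l$ on $\mathcal E_j$. Since $\gamma>g$, the claim follows from (4) and (5).

If none of the events $\mathcal E_j$ occurs, every account of the original strategy reaches $U_k$ at some step. After saving as in Step 3, all accounts then end above $U_k/(k+l+1)$. In all cases they end above $1/(k+l+1)$. Hence $G_{k+l}\ge\gamma k-o(l)$, and so $g\ge\gamma b/(b+1)$. Letting $b\to\infty$ contradicts $\gamma>g$. ∎

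## C Proof of Theorem 2(a)

Let $n$ be large, and set
$$h=\ln\ln n,\qquad m=\lceil\sqrt{\ln n}\rceil,\qquad r=R_n/\ln^2n.$$

**Plans.** We first put strategies in a form that can be run without knowing $P$. A *plan* consists of a set $J$, equal to $[N]$ or to some $[N]\setminus\{i\}$, and a finite tree with all leaves at the same depth $k\ge1$.

- Every node $v$ carries wealths $W_j(v)$ for $j\in J$, equal to $1$ at the root.
- Every internal node has a rule $\pi_v$ defined on all of $\mathcal F$. If $J$ omits $i$, this rule plays $f(i)$.
- Every internal node has finitely many tickets $\xi$. Each has a pair $(f_\xi,a_\xi)\in\mathcal F\times\mathcal A$, a rate $x_\xi>0$, and a child $v\xi\sigma$ for every label $\sigma$.

We require that $k\le h$, that all wealths lie in $[1/h,h]$, and that the rates at each node sum to at most $h$. For $j\in J$, define
$$b_{v,j}(f)=\min_y\Big\{\ell(f(j),y)-\ell(\pi_v(f),y)-\sum_{\xi:f_\xi=f}x_\xi\big[W_j(v\,\xi\,\Phi(a_\xi,y))-W_j(v)\big]\Big\}.\tag{6}$$
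This is the surplus or deficit of a round with advice $f$. It satisfies $|b_{v,j}(f)|\le1+h^2$.

Let $P'$ be an instance with advice distribution $\mu'$. The plan is *sound* for $P'$ if, at every internal node,
$$\sum_\xi\mu'(f_\xi)x_\xi>0\qquad\text{and}\qquad\sum_f\mu'(f)b_{v,j}(f)\ge1/h\quad\text{for all }j\in J.$$
In that case, $P'$ defines a random path through the tree. At each node, choose $\xi$ with probability proportional to $\mu'(f_\xi)x_\xi$, and set $\sigma=\Phi(a_\xi,y)$ with $y\sim P'(\cdot\mid f_\xi)$. Let
$$g(P')=k^{-1}\,\mathbb E\ln\min_{j\in J}W_j(\text{leaf}),$$
and let $g(P')=0$ if the plan is not sound. This number depends on $P'$ only through the *observable probabilities* $P'(f,\Phi(a,y)=\sigma)$.

**A good plan exists.** Fix $P$ with $\gamma=\gamma(P)>0$, and let $0<\delta<\gamma/3$. By Lemma 1(b), there are $k$ and a strategy for which
$$k^{-1}\big(\mathbb E\ln\min_{j\in J}W_{j,k}-\ln3\big)>\gamma-\delta.$$
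Here either $J=[N]$, or $J=[N]\setminus\{i^*\}$ and the strategy follows $i^*$.

Replace $W_l$ by $(W_l+2-l/k)/3$, and $s_l$ by $s_l/3+1/(6k)$. All stakes and wealths are now positive. Since $|X_j|\le1$, condition (1) holds with slack at least $1/(6k)$.

At a node with stake $s$, give ticket $\xi$ the rate $x_\xi=\mathbb P(\xi)/(s\mu(f_\xi))$. Extend the rules to $\mathcal F$, by $f(i^*)$ if $J$ omits $i^*$ and arbitrarily otherwise. Then
$$\sum_f\mu(f)b_{v,j}(f)=\min_{\mathbf y}\Big\{X_j(\pi_v,\mathbf y)-\frac{\mathbb E_\xi W'_j(\xi,\Phi_{e(\xi)}(\mathbf y))-W_j}{s}\Big\}\ge\frac1{6ks},$$
and the random path under $P$ has the same law as that of the strategy.

This plan does not depend on $n$. By continuity, for all large $n$ it has $g(P')\ge\gamma-\delta$ whenever the observable probabilities of $P'$ lie in a fixed neighborhood of those of $P$.

**The forecaster.** The forecaster makes up to $\lceil\ln n\rceil$ attempts. If all of them fail, it starts the given forecaster. Each attempt begins with the following selection step.

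1. Play and query each action $m$ times.
2. Let $\mathcal P$ be the set of instances whose observable probabilities are all within $m^{-1/4}$ of the observed frequencies. If $\mathcal P$ is empty, the attempt fails.
3. Choose a plan that maximizes $\inf_{P'\in\mathcal P}g(P')$ to within $1/h$.

Then start at the root, with scale $M=r$ and reserves $B_j=r$ for $j\in J$. In each round, at node $v$, do the following.

1. Add $b_{v,j}(f_t)$ to each $B_j$, and draw a default action from $\pi_v(f_t)$.
2. Independently draw at most one ticket, choosing each $\xi$ with $f_\xi=f_t$ with probability $x_\xi/M$.
3. If no ticket is drawn, play the default action without querying. Otherwise play $a_\xi$, query its label $\sigma$, and move to $v\xi\sigma$.
4. On reaching a leaf, multiply $M$ by the smallest wealth at that leaf and return to the root.

The attempt *fails* if $M<h$, if some $B_j<0$, or if it has drawn $\lceil\ln^2n\rceil$ tickets. The first condition ensures that the ticket probabilities always sum to at most $1$. If $M\ge n$ and there is no failure, the attempt *succeeds*. The forecaster then uses the root's rule in all remaining rounds and makes no more queries.

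**Worst-case regret.** Fix an environment and an expert $j$, and condition on the history up to the choice of a plan.

If $j\notin J$, the default actions are those of expert $j$ and have no regret to it. If $j\in J$, put $\Psi=MW_j(v)+B_j$. Returning to the root cannot increase $\Psi$. By (6), given the past and $(f_t,y_t)$, the expected increase of $\Psi$ in round $t$ is at most
$$\ell_{j,t}-\ell(\pi_v(f_t),y_t).$$
Thus $\Psi$ plus the cumulative regret of the default actions is a supermartingale, which starts at $2r$.

When the attempt ends or the horizon is reached, $\Psi\ge-(1+h^2)$. On success, $\Psi\ge n$, which covers the regret of all remaining rounds. Each query adds at most $1$ to the regret. By optional stopping, an attempt therefore contributes at most
$$2r+1+h^2+|\mathcal A|m+\lceil\ln^2n\rceil$$
to the expected regret. Summed over all attempts, this is $o(R_n)$.

The given forecaster contributes at most $R_n$, although it runs for fewer than $n$ rounds. To see this, extend its run to $n$ rounds with outcomes drawn from $Q^{f_t(j)}$. The added rounds have nonnegative expected regret to $j$. Hence $\bar R_n\le(1+o(1))R_n$.

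**Labels under $P$.** There is nothing to prove if $\gamma(P)=0$, so take $P$ and $\delta$ as above. Consider one attempt. We may imagine that the data continue past round $n$, since this only increases its number of labels and its chance of failure.

By Hoeffding's inequality, $P\in\mathcal P$ except with probability $O(e^{-2\sqrt m})$. When $P\in\mathcal P$, the observable probabilities of all members of $\mathcal P$ are within $2m^{-1/4}$ of those of $P$. For large $n$, the chosen plan then has $g(P)\ge\gamma-2\delta>0$, and in particular it is sound. Condition on such a plan.

Successive paths through the tree are independent and identically distributed, because $M$ affects only the waiting times. Thus $\ln M$ is a random walk, with steps bounded by $\ln h$ in absolute value and with mean $kg(P)$. Each step uses $k$ labels. By Wald's identity, the expected number of labels until $M\ge n$ is at most
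$$\frac{\ln(n/r)+\ln h}{\gamma-2\delta}=\frac{(1-\alpha+o(1))\ln n}{\gamma-2\delta}.\tag{7}$$

We next bound the chance of failure. Consider a process with increments in $[-c,c]$ whose conditional means are at least $\nu>0$. By Hoeffding's lemma and the maximal inequality for nonnegative supermartingales, it ever falls $d$ below its starting point with probability at most $e^{-2\nu d/c^2}$. We apply this twice:

- to $\ln M$, with $(c,\nu,d)=(\ln h,\ \gamma-2\delta,\ \ln(r/h))$;
- to each $B_j$, with $(c,\nu,d)=(1+h^2,\ 1/h,\ r)$.

Both probabilities tend to zero because $\alpha>0$. By (7) and Markov's inequality, so does the probability of drawing $\lceil\ln^2n\rceil$ tickets.

Each attempt therefore fails with conditional probability at most some $\varepsilon_n\to0$. Its expected number of labels is at most (7) plus $|\mathcal A|m+O(e^{-2\sqrt m}\ln^2n)$, and these extra terms are $o(\ln n)$. Altogether,
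$$\mathbb E_P[S_n]\le\frac1{1-\varepsilon_n}\cdot\frac{(1-\alpha+o(1))\ln n}{\gamma-2\delta}+n\,\varepsilon_n^{\lceil\ln n\rceil}.$$
The last term tends to zero. Letting $\delta\to0$ completes the proof. ∎

## D Proof of Theorem 2(b)

Fix $P$ and a forecaster with $\bar R_n\le R$, where $R$ is a constant multiple of $R_n$. The *history* records the advice, actions, queries and labels. By conditioning on it, we may describe the forecaster through the law of its next decision given the history. This law does not depend on the environment.

Divide the rounds into *epochs*, each ending with a query or at round $n$. Epochs after round $n$ are empty. Let $\mathcal H_l$ be the history after $l$ epochs.

Call an environment *restricted* if it behaves as follows. It draws the advice independently from $\mu$. At the start of each epoch, it chooses an outcome map $\mathbf y$ on the basis of the history, and it sets $y_t=\mathbf y(f_t)$ throughout the epoch.

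Let $V_j(\mathcal H_l)$ be the largest expected regret to expert $j$, over the remaining rounds, that a restricted environment can produce from $\mathcal H_l$. Drawing $\mathbf y(f)\sim Q^{f(j)}$ in each epoch shows that $V_j\ge0$. The regret guarantee gives $V_j(\mathcal H_0)\le R$.

**Each epoch is a gamble.** Fix $\mathcal H_{l-1}$. Let $\xi$ be the whole record of epoch $l$ except for its final label. The forecaster receives no label before the epoch ends, so the law of $\xi$ does not depend on the outcomes. Let $e(\xi)$ be the advice and action of the query. If there is no query, choose any experiment and ignore its result.

Let $s_l$ be the conditional expected length of the epoch. Let $c(f,a)$ be the conditional expected number of its rounds with advice $f$ and action $a$. Wald's identity gives $\sum_ac(f,a)=s_l\mu(f)$. For a nonempty epoch, the ratios $c(f,a)/(s_l\mu(f))$ therefore define a rule $\pi$.

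Under the map $\mathbf y$, the expected regret of the epoch to expert $j$ is $-s_lX_j(\pi,\mathbf y)$. The environment may use $\mathbf y$ now and continue optimally afterwards, so
$$V_j(\mathcal H_{l-1})\ge-s_lX_j(\pi,\mathbf y)+\mathbb E_\xi V_j\big(\mathcal H_{l-1},\xi,\Phi_{e(\xi)}(\mathbf y)\big)\qquad\text{for all }j,\mathbf y.$$
This is condition (1). An empty epoch is a gamble with stake zero.

Now let the data come from $P$. Given $\mathcal H_{l-1}$ and $\xi$, the label has law $P_{e(\xi)}$. Hence the wealths $V_j(\mathcal H_l)/R$ and the stakes $s_l/R$ form a strategy.

**Counting labels.** Fix $0<\delta<1-\alpha$, and let
$$m=\Big\lfloor\frac{(1-\alpha-\delta)\ln n}{\gamma+\delta}\Big\rfloor.$$
Let $\tau_l$ be the actual length of epoch $l$. If $S_n<m$, then $\tau_1+\cdots+\tau_m=n$. Since $s_l$ is the conditional mean of $\tau_l$,
$$\mathbb E\sum_{l\le m}\tau_l\,\mathbf 1\{s_1+\cdots+s_l\le n/\ln n\}\le n/\ln n.$$
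Markov's inequality now gives
$$\mathbb P(S_n<m)\le\frac1{\ln n}+\mathbb P\Big(T_m>\frac n{R\ln n}\Big).$$
For large $n$, the last event implies $\ln U_m\ge(\gamma+\delta)m$. By Lemma 1(a), its probability tends to zero. Thus $\mathbb E_P[S_n]\ge(1-o(1))m$, and letting $\delta\to0$ completes the proof. ∎

## E Proof of Theorem 3

**One account.** We first recall the duality between betting and relative entropy. Fix $j\ne i^*$, and consider gambles with rule $\pi^*$ whose experiment has distribution $w$. Put $V=W'_j/W_j$.

If $\Delta_j(Q)\le0$, then (1) gives $\mathbb E_QV\le1$. By Jensen's inequality, $\mathbb E_P\ln V\le\sum_ew(e)\mathrm{KL}(P_e\|Q_e)$. Hence
$$\mathbb E_P\ln V\le\kappa_j(w).\tag{8}$$

This bound is attained if the other accounts are ignored. By Assumption 1, some $Q$ has $\Delta_j(Q)<0$. Mixing it with a little of $P$ shows that $\kappa_j(w)<\infty$. Let $Q^\circ$ be a minimizer. Set $V(e,\sigma)=P_e(\sigma)/Q^\circ_e(\sigma)$ if $w(e)P_e(\sigma)>0$, and $V(e,\sigma)=0$ otherwise. Then $\mathbb E_P\ln V=\kappa_j(w)$.

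Differentiating along the segment from $Q^\circ$ to any $Q$ with $\Delta_j(Q)\le0$ gives $\mathbb E_QV\le1$. By linear programming duality, there is $u\ge0$ such that
$$\sum_ew(e)V(e,\Phi_e(\mathbf y))\le1+uX_j(\pi^*,\mathbf y)\qquad\text{for all }\mathbf y.\tag{9}$$
If $\kappa_j(w)>0$, then $\mathbb E_PV>1$, and so $u>0$.

**Part (a).** We may assume that all $\kappa_j>0$. For each $j\ne i^*$, choose $w^j$ with $c_j=\kappa_j(w^j)>0$, and take $V_j$ and $u_j$ from (9).

Consider the following strategy, which follows $i^*$. At wealth $W$, stake
$$s=\Big(\sum_{j\ne i^*}\frac1{u_jW_j}\Big)^{-1}.$$
Select account $j$ with probability $s/(u_jW_j)$, draw an experiment from $w^j$, and multiply that account alone by $V_j$. By (9), this is a gamble. Under $P$, all accounts stay positive almost surely.

Let $c=(\sum_j1/c_j)^{-1}$ and $m_j=\lfloor mc/c_j\rfloor$. Within $m$ steps, some account $j$ is selected at least $m_j$ times. By the law of large numbers, each account $j$ has $\ln W_j=cm+o(m)$ in probability after its first $m_j-1$ updates.

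Sum the selection probabilities of account $j$ from that point up to and including its next selection. The chance that this selection occurs while the sum is at most $1/m$ is at most $1/m$. Otherwise, the stakes of these steps add up to at least $u_jW_j/m$. A union bound over $j$ shows that $\ln T_m\ge cm-o(m)$ with probability tending to one. Lemma 1(a) gives $\gamma\ge c$, and optimizing the $w^j$ proves the first claim.

Now suppose that losses are observed. Let $w$ draw $f\sim\mu$ and then play $f(j)$ or $f(i^*)$ with equal probability. Consider the statistic that equals $\ell-1/2$ in the first case and $1/2-\ell$ in the second, and is set to zero if $f(j)=f(i^*)$. It has range at most $1$ and mean $\Delta_j(Q)/2$ under $Q$. Pinsker's inequality gives $\kappa_j\ge\Delta_j^2/2$.

**Part (b).** If $i^*$ is Bayes optimal, then $W_{i^*}$ is a supermartingale under every strategy. The first supremum defining $G_k$ is therefore zero, and only strategies that follow $i^*$ matter.

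For such a strategy, let $\bar w$ be the expected average distribution of its $k$ experiments. By (8) and concavity of $\kappa_j(\cdot)$, we have $\mathbb E\ln W_{j,k}\le k\kappa_j(\bar w)$ for every $j\ne i^*$. Thus $G_k\le k\kappa^*$, and Lemma 1(b) gives $\gamma\le\kappa^*$. For $N=2$, the reverse inequality is part (a).

**Part (c).** Let arm $1$ be best, and let $\theta_a$ be the mean losses. Then
$$\kappa_j(w)=\min_x\{w_1\mathrm{kl}(\theta_1,x)+w_j\mathrm{kl}(\theta_j,x)\}.$$
When $w_1+w_j>0$, the unique minimizer is $x_j(w)=(w_1\theta_1+w_j\theta_j)/(w_1+w_j)$. Taking $x=\theta_1$ gives $\kappa_j(w)\le w_j\Delta_j^2/(\theta_1(1-\theta_1))$, which implies the first inequality. The others, and equality for $K=2$, follow from (a) and (b). It remains to show that $\gamma<\kappa^*$ for $K\ge3$.

*The optimal allocation.* Let $w^*$ attain $\kappa^*>0$. All its coordinates are positive. By the minimax theorem, there is a probability vector $(\lambda_j)_{j\ge2}$ such that $F(w)=\sum_j\lambda_j\kappa_j(w)$ has maximum $\kappa^*$, attained at $w^*$.

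Each $\lambda_j$ is positive, since otherwise deleting $w^*_j$ and renormalizing would increase $F$. The maximizer is also unique. Indeed, if $w$ is another one, then $w_1>0$ and every $\kappa_j$ is affine between $w$ and $w^*$. This forces $x_j(w)=x_j(w^*)$ for all $j$, and so $w=w^*$.

*Nearly optimal gambles.* Put $\Lambda=\sum_j\lambda_j\ln W_j$. By (8), a gamble with rule $\pi^*$ increases $\Lambda$ by at most $F(w)\le\kappa^*$ in expectation. Consider a sequence of such gambles, at arbitrary positive wealths, whose expected increases tend to $\kappa^*$. Then $w\to w^*$.

Let $Q^j$ be the product distribution that replaces the means $\theta_1$ and $\theta_j$ by $x_j(w)$. Let $E_j(a,\sigma)=P_a(\sigma)/Q^j_a(\sigma)$, and write $E_j^*$ for its value at $w^*$. With $V_j=W'_j/W_j$, we have $\mathbb E_P[V_j/E_j]\le1$. Therefore
$$\mathbb E_P\ln V_j\le\kappa_j(w)-\mathbb E_P\,\phi(V_j/E_j),\qquad\phi(z)=z-1-\ln z\ge0.$$
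It follows that $V_j-E^*_j\to0$ in probability for every $j\ge2$.

The ratios $s/W_j$ lie in $[0,1]$, since $y_j-y_1$ can equal $-1$. Payoffs are nonnegative and every pair $(a,\sigma)$ has positive limiting probability. So by (1), every limit point $u$ of $s/W_j$ satisfies
$$\sum_aw^*_aE^*_j(a,y_a)\le1+u(y_j-y_1)\qquad\text{for all }y\in\{0,1\}^K.$$
Both sides have mean $1$ under the limit of $Q^j$, which has full support. Equality thus holds for all $y$, and varying $y_j$ gives
$$u=u^*_j:=w^*_j\big(E^*_j(j,1)-E^*_j(j,0)\big)>0.$$
Consequently, $\ln(W_2/W_3)$ tends to $\rho=\ln(u^*_3/u^*_2)$.

*Two consecutive gambles.* When arm $2$ is observed with loss $1$, we have $E_3^*=1$ and $\ln E^*_2=4\delta$ for some $\delta>0$. The preceding limits therefore give constants $\varepsilon,p>0$ such that every gamble with expected increase above $\kappa^*-\varepsilon$ has two properties:

- it starts at a wealth with $|\ln(W_2/W_3)-\rho|\le\delta$;
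- with probability at least $p$, it ends at a wealth that violates this condition.

Two consecutive gambles thus increase $\Lambda$ by at most $2\kappa^*-p\varepsilon$ in expectation. Since $\ln\min_{j\ge2}W_j\le\Lambda$, Lemma 1(b) gives $\gamma\le\kappa^*-p\varepsilon/2$.

**Part (d).** Take $\mathcal A=[N]$, $\mathcal Y=\{0,\tfrac12,1\}^N$, $\ell(a,y)=y_a$, $\Phi(a,y)=y$, and the single advice vector $(1,\ldots,N)$. Under $P$, let $y_1=1/2$, and let the other coordinates be independent Bernoulli variables with mean $3/4$. All gaps equal $1/4$, so Pinsker's inequality gives $\kappa^*\ge1/32$.

As in (b), it suffices to consider strategies that follow expert $1$. These have $s\le\min_{j\ge2}W_j$. Let $\bar W$ be the average of accounts $2,\ldots,N$. Start from any wealth with $\bar W=1$, and condition on the next $k=\lfloor\frac14\log_2N\rfloor$ outcomes.

At least half of these accounts start at or below $2$. If one of those has $y_j=0$ in all $k$ outcomes, then (1) gives $\mathbb ET_k\le4$, and hence $\mathbb E\bar W_k\le3$. In every case, $\mathbb E\bar W_k\le2^k$. Removing the conditioning,
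$$\mathbb E\bar W_k\le3+2^k\exp\big(-4^{-k}(N-1)/2\big)\le4$$
for large $N$. By iteration and Jensen's inequality, $G_{bk}\le b\ln4$ for all $b$. Therefore $\gamma\le(\ln4)/k=O(1/\ln N)$. ∎
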